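# Steepest binary cuts for the multivariate total variation: approximation algorithms and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut pursuit refines a piecewise constant function on a graph by searching for a set of nodes whose joint displacement decreases the objective. For scalar values, this search is a minimum cut problem. For vector values and the Euclidean total variation, it amounts to maximizing $\|\sum_{i\in B}g_i\|$ divided by the weight of the boundary of $B$. On any weighted graph with $n$ nodes, and in any dimension, we approximate this maximum within $O((\log n)^{1/4})$ in polynomial time and within $1+\varepsilon$ in time $n^{O(\log n/\varepsilon)}$. Under the exponential time hypothesis, the second running time is optimal up to powers of $\log\log n$ in the exponent, and polynomial time cannot give the ratio $(\log n)^c$ for some $c>0$. Under an average-case hypothesis on sparse principal component analysis, the exponent $1/4$ is optimal too. The lower bounds hold on series-parallel graphs and on weighted pixel grids.

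**Key words.** vectorial total variation, cut pursuit, graph cuts, approximation algorithm, quasi-polynomial time

**AMS subject classifications.** 90C27, 68W25, 68Q17, 68U10

## 1. Introduction

Many signals regularized on graphs carry a vector at each node, such as a spectrum, a feature descriptor or a list of class probabilities. Penalizing the Euclidean norm of their differences along edges produces piecewise constant estimates in which all channels share the same contours.

For scalar signals, the cut pursuit algorithm of Landrieu and Obozinski [14] exploits this structure. It optimizes over functions that are constant on the cells of a partition, and it refines the partition along a *steepest binary cut*, found with one maximum flow. Its authors name the multivariate case as a direction for future work. Later versions of the algorithm handle that case with heuristic sets of directions [19, 20]. The difficulty is that the set to be moved and the direction in which to move it must be chosen together.

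We study the cost of this joint choice. It can be made almost optimally with quasi-polynomially many scalar cuts, whatever the dimension. Under the exponential time hypothesis, quasi-polynomial time is also necessary, even on graphs of treewidth two.

### 1.1. Notations

Let $G=(V,E,w)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges and positive weights. Each edge $e=(i,j)$ has one fixed orientation. For $x\in(\mathbb R^d)^V$ we put
$$\nabla_ex=x_i-x_j,\qquad \mathrm{TV}(x)=\sum_{e\in E}w_e\|\nabla_ex\|,$$
where $\|\cdot\|$ is the Euclidean norm. The set of edges between $B$ and its complement is $\partial B$, and its weight is $w(\partial B)$.

A *load* is a family $g\in(\mathbb R^d)^V$ with $g(V)=0$, where $g(B)=\sum_{i\in B}g_i$. Inputs are rational, and running times are given up to a polynomial factor in the input length.

### 1.2. General problem considered

#### 1.2.1. Problem formulation

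Let $Q=f+\lambda\mathrm{TV}$, with $f$ convex and differentiable and $\lambda>0$. Let $\Pi$ be a partition of $V$ into connected sets, and let $x$ minimize $Q$ among functions constant on its cells. Write $S=\{e:\nabla_ex\neq0\}$, and let $g$ be the gradient at $x$ of $f+\lambda\sum_{e\in S}w_e\|\nabla_e\,\cdot\,\|$.

Each connected component $A$ of $(V,E\setminus S)$ is a union of cells, so $g(A)=0$ by optimality. Moving a set $B\subset A$ in a unit direction $u$ changes $Q$ at the rate
$$\langle g(B),u\rangle+\lambda\,w(\partial B\setminus S).$$
The set $B$ therefore gives a descent direction exactly when $\|g(B)\|>\lambda w(\partial B\setminus S)$.

Restricting attention to one component, we define the *slope* of a cut and the *steepest cut problem* by
$$\rho(B)=\frac{\|g(B)\|}{w(\partial B)},\qquad \sigma=\max_{\varnothing\ne B\subsetneq V}\rho(B).\tag{1}$$
A binary descent direction exists if and only if $\sigma>\lambda$. In [14] the rate itself is minimized. We normalize by the boundary weight, which gives the same descent test and allows multiplicative guarantees. An algorithm has *ratio* $R$ if it always returns a set with $\rho(B)\ge\sigma/R$.

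Every load arises in this way: take $f(x)=\frac12\|x+g\|^2$ and $\Pi=\{V\}$. Problem (1) also covers two scalar questions.

- If the $g_i$ are the columns of a matrix $H$ with $H\mathbf 1=0$, the coarea formula gives $\sigma=\max\{\|Hx\|:x\in\mathbb R^V,\ \mathrm{TV}(x)\le1\}$.
- If $g_i=e_i-\mathbf 1/n\in\mathbb R^n$, then $1/\sigma$ is the two-dimensional isoperimetric constant $\min_B w(\partial B)/\sqrt{|B|(1-|B|/n)}$.

#### 1.2.2. Main results

**Theorem 1.** *For every integer $s\ge1$, a deterministic algorithm running in time $(2m)^{O(s)}$ solves (1) with a ratio $R\geq 1$ that satisfies*
$$R^4-R^2\le\frac{18\ln n}{s}.$$
*In particular, it achieves, for every dimension $d$:*

1. *the ratio $1+(18\ln n)^{1/4}$ in polynomial time;*
2. *the ratio $O((\ln n)^{(1-\zeta)/4})$ in time $n^{O((\ln n)^\zeta)}$, for $0\le\zeta\le1$;*
3. *the ratio $1+\varepsilon$ in time $n^{O(\ln n/\varepsilon)}$, for $0<\varepsilon\le1$.*

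The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in deterministic time $2^{o(N)}$ [12].

**Theorem 2.** *Assume ETH. The following hold for deterministic algorithms, even on series-parallel graphs with unit weights and $d\le n$.*

1. *For every constant $R$ there is a constant $C$ such that the ratio $R$ cannot be achieved in time $n^{\ln n/(\ln\ln n)^C}$.*
2. *For every $\delta\in(0,1)$ there is $c>0$ such that the ratio $(\ln n)^c$ cannot be achieved in time $n^{(\ln n)^{1-\delta}}$.*

To identify the exponent $1/4$ we need an average-case assumption. Fix $\theta\in(0,\frac12)$. One observes $k^2$ vectors $Y_i\in\mathbb R^k$, drawn from one of the two models
$$\text{null: }Y_i=Z_i,\qquad\qquad\text{planted: }Y_i=Z_i+k^{(\theta-1)/2}\,\xi_i\,h.\tag{2}$$
Here $h$ and the $Z_i$ are standard Gaussian vectors. Each $\xi_i$ equals $1$ or $-1$ with probability $1/(2k)$ each, and $0$ otherwise. All these variables are independent. This is sparse principal component analysis with $k$ samples, dimension $k^2$, expected sparsity $k$ and spike strength $k^\theta$.

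**Hypothesis (SPCA).** *For all $\theta\in(0,\frac12)$ and $0<\nu<1-2\theta$, no algorithm running in time $\exp(O(k^\nu))$ distinguishes the two models with error probability tending to zero.*

This is a special case of the trade-off predicted by Ding, Kunisky, Wein and Bandeira [7] on the evidence of low-degree polynomials. It is less established than ETH.

**Theorem 3.** *Assume (SPCA), and let $\alpha,\zeta\ge0$ satisfy $4\alpha+\zeta<1$. No deterministic algorithm achieves the ratio $O((\ln n)^\alpha)$ in time $n^{O((\ln n)^\zeta)}$, even on series-parallel graphs with unit weights and $d\le n$.*

Theorem 1 attains every point of the boundary $4\alpha+\zeta=1$.

### 1.3. Related work

For a fixed direction, (1) becomes a scalar ratio problem, which is solved by minimum cuts [14, Appendix D]. Trying the coordinate directions gives the ratio $\sqrt d$, and a net of the sphere gives $1+\varepsilon$ at a cost exponential in $d$. The cuts in Räcke's tree decompositions [18] give $O(\log n)$ in every dimension. We know of no better published bound for (1) that is independent of $d$. The problem is an instance of quadratic maximization over a convex body, studied in general in [5]. It differs from Sparsest Cut [2], where the demands crossing a cut add up linearly.

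The natural convex relaxation of (1) is a vector flow problem. Its gap is at least of order $\sqrt{\log n}$, by an argument that goes back to Kislyakov [13] and was made discrete by Naor and Schechtman [17] (see Appendix B). Theorem 1 thus gives a ratio that no comparison with the value of this relaxation can certify.

We combine two roundings, each based on an existing technique. The first is Maurey's sampling argument, whose algorithmic uses include [4] and, for operator norms, [6]. The second bounds the total variation of heat kernels by their entropy dissipation. That idea is borrowed from the work of Gurel-Gurevich, Nachmias and Sachdeva [11] on the localization of electrical flows, which sharpens [21]. We use the resulting estimate of the gap only as a tool. The exponent $1/4$ comes from the fact that the first rounding improves as the relaxed value decreases, while the second improves as it increases.

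Our lower bounds use recursive series-parallel graphs familiar from metric embeddings [10, 15], and the collision form of a projection game [8]. The reduction has size roughly $2^{\sqrt N}$, as in birthday repetition [1].

## 2. An approximation algorithm for the steepest cut

We assume $g\ne0$, so that $\sigma>0$.

### 2.1. The flow relaxation

A family $\varphi\in(\mathbb R^d)^E$ *routes* $g$ if $\langle g,x\rangle=\sum_ew_e\langle\varphi_e,\nabla_ex\rangle$ for all $x$. In that case
$$g(B)=\sum_{e\in\partial B}w_e\,(\nabla_e\mathbf 1_B)\,\varphi_e.\tag{3}$$
By convex duality,
$$\tau:=\min_{\varphi\text{ routes }g}\ \max_e\|\varphi_e\|=\max_{\mathrm{TV}(x)\le1}\langle g,x\rangle,$$
and (3) gives $\sigma\le\tau$.

Only approximate solutions are needed. In polynomial time (Appendix A) we compute a rational flow $\varphi$ routing $g$, a rational $x$, and rational lengths $\ell_e>0$ such that
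$$\max_e\|\varphi_e\|^2\le2\tau^2,\qquad \|\nabla_ex\|\le\ell_e,\qquad\sum_ew_e\ell_e=1,\qquad\langle g,x\rangle\ge\tfrac45\tau.\tag{4}$$

### 2.2. Cuts from the directions of the flow

Let $\mathcal U_s$ be the set of nonzero averages of $s$ vectors taken, with repetition, from $\{\pm\varphi_e:e\in E\}$. For $u\in\mathcal U_s$, let $B_u$ maximize the scalar ratio $\langle u,g(B)\rangle/w(\partial B)$. Put $\rho_1=\max_u\rho(B_u)$.

**Proposition 4.** *We have $\sigma^4\le\rho_1^2\,(\sigma^2+2\tau^2/s)$.*

*Proof.* Let $B^\star$ solve (1), and put $y=g(B^\star)/w(\partial B^\star)$, so that $\|y\|=\sigma$. For every $u\in\mathcal U_s$,
$$\langle u,y\rangle\le\frac{\langle u,g(B_u)\rangle}{w(\partial B_u)}\le\rho_1\|u\|.$$
The inequality $\langle u,y\rangle\le\rho_1\|u\|$ also holds for $u=0$.

Draw $e\in\partial B^\star$ with probability proportional to $w_e$. By (3), the vector $(\nabla_e\mathbf 1_{B^\star})\varphi_e$ has mean $y$. The average $U$ of $s$ independent copies lies in $\mathcal U_s\cup\{0\}$ and satisfies $\mathbb E\|U\|^2\le\sigma^2+2\tau^2/s$. Hence
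$$\sigma^2=\mathbb E\langle U,y\rangle\le\rho_1\,\mathbb E\|U\|\le\rho_1\sqrt{\sigma^2+2\tau^2/s}.\qquad\blacksquare$$

### 2.3. Cuts from a diffusion

The lengths in (4) define conductances $c_e=w_e/\ell_e$ and a probability distribution $\pi_i=\frac12\sum_{e\ni i}w_e\ell_e$ on $V$. For scalar functions $p,p'$, put
$$(Lp)_i=\frac1{\pi_i}\sum_{j\sim i}c_{ij}(p_i-p_j),\qquad \mathcal E(p,p')=\langle Lp,p'\rangle_\pi=\sum_ec_e\nabla_ep\,\nabla_ep'.$$
The operator $L$ is self-adjoint in $L^2(\pi)$. Let $\psi_0=\mathbf 1,\psi_1,\dots,\psi_{n-1}$ be an orthonormal eigenbasis, with eigenvalues $\mu_k$. For $k\ge1$,
$$c_{\min}/n\le\mu_k\le\operatorname{tr}L.$$
Indeed, $\psi_k$ changes sign and has an entry of modulus at least one. It therefore varies by at least one along a path with fewer than $n$ edges, and Cauchy–Schwarz gives the lower bound.

We run the heat equation with implicit steps of doubling size. Put
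$$h_j=\frac{2^{j-1}}{16\operatorname{tr}L},\qquad t_j=h_1+\dots+h_j,$$
and let $T$ be the least positive integer with $t_{T+1}\ge2n/c_{\min}$. For each $v\in V$, define
$$p_0^v=\mathbf 1_{\{v\}}/\pi_v,\qquad p_j^v=(I+h_jL)^{-1}p_{j-1}^v\quad(1\le j\le T).\tag{5}$$
These are probability densities with respect to $\pi$. They are strictly positive for $j\ge1$, since $G$ is connected.

**Proposition 5.** *For every $v$, we have $\sum_{j=1}^Th_j\mathrm{TV}(p_j^v)^2\le\ln(1/\pi_v)$.*

*Proof.* The logarithmic mean is at most the arithmetic mean, so $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$ for $a,b>0$. Write $w_e=\sqrt{w_e\ell_e}\sqrt{c_e}$. For a positive density $p$, Cauchy–Schwarz gives
$$\mathrm{TV}(p)^2\le\Big(\sum_{e=(i,i')}w_e\ell_e\frac{p_i+p_{i'}}2\Big)\,\mathcal E(p,\ln p)=\mathcal E(p,\ln p).$$

Let $\operatorname{Ent}(p)=\sum_i\pi_ip_i\ln p_i$. By convexity and (5),
$$\operatorname{Ent}(p^v_{j-1})-\operatorname{Ent}(p^v_j)\ge\langle1+\ln p^v_j,\,h_jLp^v_j\rangle_\pi=h_j\,\mathcal E(p^v_j,\ln p^v_j).$$
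Sum over $j$, using $\operatorname{Ent}(p^v_0)=\ln(1/\pi_v)$ and $\operatorname{Ent}(p_T^v)\ge0$. ∎

Let $\rho_2$ be the largest slope of a nontrivial level set $\{p_j^v>t\}$, over all $v\in V$, $1\le j\le T$ and $t>0$.

**Proposition 6.** *We have $\tau^2\le9\rho_2^2\ln n$.*

*Proof.* For a scalar function $p$, write $g[p]=\sum_ip_ig_i$. Note that $g[\psi_0]=0$. Expand $x=\sum_k\psi_k\hat x_k$ with $\hat x_k\in\mathbb R^d$. By (4),
$$\sum_k\mu_k\|\hat x_k\|^2=\sum_ec_e\|\nabla_ex\|^2\le1.$$
Since $\langle g,x\rangle=\sum_{k\ge1}\langle g[\psi_k],\hat x_k\rangle$, it follows that
$$\tfrac{16}{25}\tau^2\le\langle g,x\rangle^2\le\sum_{k\ge1}\frac{\|g[\psi_k]\|^2}{\mu_k}.\tag{6}$$

Put $a_j(\mu)=\prod_{l\le j}(1+h_l\mu)^{-1}$, which is at least $e^{-\mu t_j}$. Then $p_j^v=\sum_ka_j(\mu_k)\psi_k(v)\psi_k$, and orthonormality yields
$$\sum_v\pi_v\|g[p_j^v]\|^2=\sum_{k\ge1}a_j(\mu_k)^2\|g[\psi_k]\|^2.\tag{7}$$
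Every nonzero eigenvalue $\mu$ satisfies $2\mu t_1\le\frac18$ and $2\mu t_{T+1}\ge4$. As $h_j=\frac12(t_{j+1}-t_j)$, we get
$$\sum_{j=1}^Th_ja_j(\mu)^2\ge\frac12\int_{t_1}^{t_{T+1}}e^{-2\mu t}\,dt\ge\frac{e^{-1/8}-e^{-4}}{4\mu}\ge\frac3{16\mu}.\tag{8}$$

Finally, $g[p_j^v]=\int_0^\infty g(\{p_j^v>t\})\,dt$, and trivial level sets contribute zero. The coarea formula gives $\|g[p_j^v]\|\le\rho_2\mathrm{TV}(p_j^v)$. Combining this with (6), (7), (8) and Proposition 5,
$$\tfrac{16}{25}\tau^2\le\tfrac{16}3\rho_2^2\sum_v\pi_v\ln\frac1{\pi_v}\le\tfrac{16}3\rho_2^2\ln n.\qquad\blacksquare$$

### 2.4. The algorithm and its complexity

> **Algorithm 1** (approximate steepest cut, with parameter $s$)
>
> 1. Compute $\varphi$ and $\ell$ as in (4).
> 2. For each $u\in\mathcal U_s$, compute $B_u$ by scalar minimum cuts.
> 3. Compute the densities (5) and list their nontrivial level sets.
> 4. Return the set of largest slope found in steps 2 and 3.

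*Proof of Theorem 1.* The returned slope is $\bar\rho=\max(\rho_1,\rho_2)$. Propositions 4 and 6 give
$$\sigma^4\le\bar\rho^{\,2}\Big(\sigma^2+\frac{18\,\bar\rho^{\,2}\ln n}s\Big).$$
With $R=\sigma/\bar\rho\ge1$ and $K=18\ln n/s$, this reads $R^2(R^2-1)\le K$. Thus $R^2-1\le\min(K,\sqrt K)$, and so $R\le1+\min(K/2,K^{1/4})$. The three cases follow by taking $s=1$, $s=\lceil(\ln n)^\zeta\rceil$ and $s=\lceil9\ln n/\varepsilon\rceil$.

Step 2 treats at most $(2m)^s$ directions. For each direction, one minimum cut decides whether the scalar ratio exceeds a given nonnegative threshold. The possible ratios are rationals of polynomial length, so bisection finds $B_u$ with polynomially many cuts.

In step 3, $T$ is polynomial in the input length. The densities are obtained from products of at most $T$ rational matrices of polynomial length, so they can be computed exactly in polynomial time. They have at most $n^2T$ nontrivial level sets. ∎

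### 2.5. Use in a working set scheme

Consider the following multivariate cut pursuit, started from $\Pi=\{V\}$. Solve the reduced problem, and run a steepest cut algorithm of ratio $R$ on each component $A$ of Section 1.2.1 that has at least two nodes. If a set of slope greater than $\lambda$ is found, split the cells of $\Pi$ along it, pass to connected components, and repeat. Otherwise stop.

The guarantee involves the gauge generated by binary moves,
$$\Omega(z)=\inf\Big\{\sum_l w(\partial B_l)\|u_l\|\ :\ z=\mathbf 1_Vu_0+\sum_l\mathbf 1_{B_l}u_l\Big\}.$$
It equals $\mathrm{TV}(z)$ when the values of $z$ lie on a line, and is at least $\mathrm{TV}(z)$ in general.

**Proposition 7.** *Suppose that the reduced problems have minimizers and are solved exactly. The scheme stops after at most $n-1$ refinements, at a point $x$ with $Q(x)\le f(z)+R\lambda\,\Omega(z)$ for all $z$.*

*Proof.* A descent direction cannot be constant on the cells of $\Pi$, so each refinement adds a cell.

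At termination, summing over the components gives $\|g(B)\|\le R\lambda w(\partial B\setminus S)$ for all $B\subset V$. The difference $g-\nabla f(x)$ is routed by a flow supported on $S$, whose vectors have norm $\lambda$. By (3), $\|\nabla f(x)(B)\|\le R\lambda w(\partial B)$ for all $B$. Hence $\langle\nabla f(x),z\rangle\ge-R\lambda\Omega(z)$.

Moreover, $\langle g,x\rangle=0$, since $x$ is constant on each component $A$ and $g(A)=0$. This means that $\langle\nabla f(x),x\rangle=-\lambda\mathrm{TV}(x)$. The inequality $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle$ concludes the proof. ∎

For $d=1$ and $R=1$, this is the optimality statement of [14].

## 3. Lower bounds

### 3.1. From vector selection to steepest cuts

A *selection instance* consists of $D\ge2$ lists $(v_{a,1},\dots,v_{a,q})$, with $q\ge2$, of vectors in the unit ball of $\mathbb R^d$. Each list is closed under negation. The value of the instance is
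$$\omega=\max_{b:[D]\to[q]}\Big\|\frac1D\sum_av_{a,b(a)}\Big\|=\max_{\|u\|=1}\frac1D\sum_a\max_b|\langle u,v_{a,b}\rangle|.$$

A selection can be encoded as a cut through $D$ parallel paths with $q$ edges each. However, small sets inside one path may then have slope of order one, which hides a small value of $\omega$. We show that nesting the construction $J$ times multiplies $\omega$ by $J$ without increasing this additive error.

Let $G_0$ be a single edge, oriented from a terminal $\mathsf{in}$ to a terminal $\mathsf{out}$. Let $G_j$ consist of $D$ parallel branches, each made of $q$ copies of $G_{j-1}$ in series. All weights equal one. The edges of $G_j$ are indexed by words $((a_1,b_1),\dots,(a_j,b_j))$, where $(a_1,b_1)$ designates copy $b_1$ of branch $a_1$. Define
$$\varphi^j_e=\sum_{l=1}^jv_{a_l,b_l}.$$
On $G_J$, let $g=\operatorname{div}\varphi^J$, where the divergence is outflow minus inflow. For $J\ge1$, this graph has $m=(Dq)^J$ edges and between $m/2$ and $m$ nodes.

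**Proposition 8.** *The load $g$ satisfies $J\omega\le\sigma\le J\omega+1$.*

*Proof. Lower bound.* Fix an optimal selection $b$. Put $B_0=\{\mathsf{in}\}$. In each branch $a$ of $G_j$, let $B_j$ contain all nodes of the copies that precede copy $b(a)$, together with the set $B_{j-1}$ of that copy.

By induction, $\partial B_j$ consists of the $D^j$ edges with $b_l=b(a_l)$ for all $l$, and all of them are oriented out of $B_j$. Thus
$$\frac{g(B_J)}{w(\partial B_J)}=\frac JD\sum_av_{a,b(a)},$$
which has norm $J\omega$.

*Upper bound.* Fix a unit vector $u$, and put
$$y_{ab}=\langle u,v_{a,b}\rangle,\qquad\gamma_a=\max_b|y_{ab}|\le1,\qquad\bar\gamma=\frac1D\sum_a\gamma_a\le\omega,\qquad\kappa=1+J\bar\gamma.$$
We claim that for $0\le j\le J$ and every real $t$ with $|t|\le\kappa-j\bar\gamma$, there is a scalar flow $\chi$ on $G_j$ such that
$$\max_e|\chi_e|\le\kappa,\qquad\operatorname{div}\big(\chi-\langle u,\varphi^j\rangle\big)=tD^j(\mathbf 1_{\mathsf{in}}-\mathbf 1_{\mathsf{out}}).\tag{9}$$

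For $j=0$, take $\chi=t$. For $j\ge1$, the numbers $K_a=\kappa-(j-1)\bar\gamma-\gamma_a$ are nonnegative, and their mean is $\bar K=\kappa-j\bar\gamma\ge1$. Put $t_a=tK_a/\bar K$. The $t_a$ have mean $t$, and
$$|t_a+y_{ab}|\le K_a+\gamma_a=\kappa-(j-1)\bar\gamma.$$
On copy $(a,b)$, let $\chi$ be the flow given by induction for the parameter $t_a+y_{ab}$.

On this copy, $\langle u,\varphi^j\rangle$ equals $\langle u,\varphi^{j-1}\rangle$ plus the constant $y_{ab}$. The flow equal to one on every edge of $G_{j-1}$ has divergence $D^{j-1}(\mathbf 1_{\mathsf{in}}-\mathbf 1_{\mathsf{out}})$. Hence $\chi-\langle u,\varphi^j\rangle$ is conserved inside the copy and carries $t_aD^{j-1}$ from one of its terminals to the other. This amount does not depend on $b$, so the divergences cancel at the junctions of the branch. Summing over the branches proves (9).

Now take $j=J$ and $t=0$. Then $\operatorname{div}\chi=\langle u,g\rangle$, so $\langle u,g(B)\rangle\le(1+J\omega)\,w(\partial B)$ for every $B$. Since $u$ was arbitrary, the bound follows. ∎

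Consequently, an algorithm of ratio $R$ distinguishes
$$J\omega\le1\quad\text{from}\quad J\omega>2R,\tag{10}$$
by testing whether the returned slope exceeds $2$. The graph it runs on satisfies $\ln n\le J\ln(Dq)$.

### 3.2. Worst-case hardness

A *projection game* is a bipartite multigraph $(\mathcal X,\mathcal Y,F)$ without isolated nodes, together with an alphabet $\Sigma$ and a map $P_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(x,y)$ if $P_e$ sends the label of $x$ to that of $y$. The value of the game is the largest fraction of edges satisfied by a labeling. We write $D=|F|$.

We use two reductions from 3-CNF formulas with $N$ clauses. Both run in time polynomial in $N$, $D$ and $|\Sigma|$. Both map satisfiable formulas to games of value $1$, and unsatisfiable formulas to games of value at most $\epsilon$.

- **(P1)** (Bafna, Minzer, Vyas and Yun [3].) For each constant $\epsilon>0$, one can take $D\le N(\ln N)^{O_\epsilon(1)}$ and $|\Sigma|=O_\epsilon(1)$.
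- **(P2)** (Moshkovitz and Raz [16].) There is an absolute constant $C_0$ such that, for each sufficiently small constant $\gamma>0$ and all large $N$, one can take $\epsilon=N^{-\gamma}$, $D\le N^{1+C_0\gamma}$ and $\ln|\Sigma|\le N^{C_0\gamma}$.

**Proposition 9.** *From a projection game with $D\ge2$ edges, one can build in polynomial time a selection instance with $D$ lists, $q=2|\Sigma|$ and $d\le D|\Sigma|$. If the game has value $1$, then $\omega\ge1/(2\sqrt D)$. If it has value at most $\epsilon$, then $\omega\le\sqrt{\epsilon/D}$.*

*Proof.* Let $(\mathbf e_{y,c})$ be the standard basis of $\mathbb R^{\mathcal Y\times\Sigma}$, and put $\eta_y=1/\lceil\sqrt{\deg y}\,\rceil$. For $x\in\mathcal X$ and $b\in\Sigma$, define
$$z_{x,b}=\sum_{e=(x,y)\in F}\eta_y\,\mathbf e_{y,P_e(b)}.$$
For each $x$, create $\deg x$ identical lists $(\pm z_{x,b}/\deg x)_{b\in\Sigma}$. These vectors lie in the unit ball.

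The $z_{x,b}$ have nonnegative coordinates, so some optimal selection uses only plus signs. The lists of $x$ then contribute a convex combination of the vectors $z_{x,b}$. By convexity of the norm, we may assume that they all select the same label. Therefore
$$(D\omega)^2=\max_{b:\mathcal X\to\Sigma}\ \sum_y\eta_y^2\sum_cM_{y,c}^2,$$
where $M_{y,c}$ counts the edges $e=(x,y)$ with $P_e(b(x))=c$.

For a satisfying labeling, the sum equals $\sum_y\eta_y^2(\deg y)^2\ge D/4$. For any labeling, $\sum_cM_{y,c}=\deg y$, so the sum is at most $\sum_y\max_cM_{y,c}$. This is the number of edges satisfied when $\mathcal Y$ is labeled optimally given $b$. It is at most $\epsilon D$ in the second case. ∎

*Proof of Theorem 2.* Apply Propositions 9 and 8 with $J=\lfloor\sqrt{D/\epsilon}\rfloor$. Unsatisfiable formulas give $J\omega\le1$, and satisfiable ones give $J\omega\ge1/(4\sqrt\epsilon)$. By (10), any ratio smaller than $1/(8\sqrt\epsilon)$ decides satisfiability. The instance has $d\le n$, is built in time polynomial in $n$ and $N$, and satisfies
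$$\ln n\le\sqrt{D/\epsilon}\,\ln(2D|\Sigma|).$$

For the first statement, use (P1) with $\epsilon=(9R)^{-2}$. Then $\ln n\le\sqrt N(\ln N)^{C'}$ for some $C'$ depending on $R$. For $C>2C'$, we have $(\ln n)^2/(\ln\ln n)^C=o(N)$. The supposed algorithm would thus contradict ETH.

For the second statement, use (P2), which gives $\ln n\le N^{1/2+O(\gamma)}$. Choose $\gamma$ small enough that $(\ln n)^{2-\delta}=o(N)$, and put $c=\gamma/3$. For large $N$,
$$(\ln n)^c\le N^{\gamma/3}<\frac1{8\sqrt\epsilon}.$$
The supposed algorithm would again decide satisfiability in time $2^{o(N)}$. ∎

### 3.3. Optimality of the exponent

*Proof of Theorem 3.* Choose $\theta$ with $\alpha<\theta<(1-\zeta)/4$. Split the $k^2$ vectors of (2) into $D=k$ consecutive groups of size $k$. The list of a group consists of its vectors $\pm Y_i/(2\sqrt k)$, so that $q=2k$ and $d=k$.

We use the bound $\mathbb P(\|Z\|>\sqrt k+t)\le e^{-t^2/2}$ for a standard Gaussian vector $Z\in\mathbb R^k$. It shows that, in both models, all list vectors lie in the unit ball with probability $1-o(1)$. If they do not, the test answers arbitrarily.

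*Null model.* For each of the $(2k)^k$ selections, the signed sum of the selected $Y_i$ has law $\mathcal N(0,kI)$. Take $t=2\sqrt{k\ln(2k)}$ and apply a union bound. With probability $1-o(1)$, all these sums have norm at most $3k\sqrt{\ln(2k)}$, and so
$$\omega\le\tfrac32\sqrt{\ln(2k)/k}.$$

*Planted model.* Independently, each group contains an index with $\xi_i\ne0$ with probability at least $1-1/e$. With probability $1-o(1)$, at least $0.6k$ groups do. In each of them, select the first such index, with sign $\xi_i$. In the other groups, select the first index with a plus sign.

This selection depends only on $\xi$. Its sum is a vector of law $\mathcal N(0,kI)$ plus $Ah$, where $A\ge0.6\,k^{(1+\theta)/2}$. With probability $1-o(1)$, the first term has norm at most $2k$ and $\|h\|\ge0.9\sqrt k$. For large $k$ the sum then has norm at least $\frac12k^{1+\theta/2}$, and so
$$\omega\ge\tfrac14k^{(\theta-1)/2}.$$

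*The test.* Round the coordinates of the list vectors toward zero, to multiples of $k^{-2}$. The lists remain symmetric and in the unit ball, and $\omega$ changes by at most $k^{-3/2}$. Take $J=\lfloor\frac12\sqrt{k/\ln(2k)}\rfloor$. With probability $1-o(1)$, we have $J\omega\le1$ in the null model and $J\omega\ge k^{\theta/2-o(1)}$ in the planted model.

The graph $G_J$ has $\ln n=k^{1/2+o(1)}$. The supposed algorithm has ratio at most $k^{\alpha/2+o(1)}$ on it. Since $\alpha<\theta$, it distinguishes the models by (10). The total running time is at most $\exp(k^{(1+\zeta)/2+o(1)})$. Our choice of $\theta$ gives $(1+\zeta)/2<1-2\theta$, which contradicts (SPCA). ∎

### 3.4. Pixel grids

**Proposition 10.** *Under their respective hypotheses, Theorems 2 and 3 also hold on two-dimensional grids with positive edge weights.*

*Proof.* A visibility representation [22] exhibits the planar graph $G_J$, in polynomial time, as a minor of a grid $(V',E')$ with $O(n^2)$ nodes. Assigning unused pixels to adjacent regions, we obtain a partition of $V'$ into connected regions, one for each node $i$ of $G_J$.

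Place $g_i$ on one pixel of its region and zero on the others. Give weight $2m$ to the edges inside regions, weight $1$ to one representative of each edge of $G_J$, and weight $1/|E'|$ to the remaining edges.

A cut that respects the regions has between one and two times its weight in $G_J$. Any other cut has slope at most $\sum_i\|g_i\|/(2m)$. This is at most $\sigma$, because $\|g_i\|\le\sigma\deg i$. The optimum on the grid therefore lies in $[\sigma/2,\sigma]$. A factor of two in the gap and a polynomial change in $n$ do not affect the preceding proofs. ∎

## 4. Conclusion

For vector-valued signals of unbounded dimension, the splitting step of cut pursuit has a quasi-polynomial approximation scheme. Under ETH, even a constant ratio requires essentially the same time. Polynomial time suffices for the ratio $O((\log n)^{1/4})$, which is below the gap of the flow relaxation.

The optimality of the exponent $1/4$ is proved here only under (SPCA). Under ETH we obtain an unspecified positive exponent, and it remains open whether it can be raised to $1/4$. The results concern worst-case complexity, and Algorithm 1 has not been tested numerically.

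## Appendix A. Computation of the relaxed solutions

Singleton cuts and routing along a spanning tree give
$$\frac{\max_i\|g_i\|}{w(E)}\le\tau\le\frac{\sum_i\|g_i\|}{\min_ew_e}.$$
Thus $|\ln\tau|$ is polynomial in the input length.

A flow routing $g$ is a rational affine function of its values outside a fixed spanning tree. Minimizing $\max_e\|\varphi_e\|^2$ is therefore an unconstrained convex problem, and its minimizers satisfy $\|\varphi_e\|\le\tau$.

Likewise, $1/\tau$ is the minimum of $\mathrm{TV}(x')$ subject to $\langle g,x'\rangle=1$ and to $x'$ vanishing at a fixed node. These linear constraints can be eliminated exactly, and the minimizers satisfy $\|x'_i\|\le1/(\tau\min_ew_e)$.

The ellipsoid method [9] solves both problems to any fixed relative accuracy in polynomial time. This gives the flow in (4), and a feasible $x'$ with $\mathrm{TV}(x')\le1.1/\tau$. Choose rationals $\ell'_e>\|\nabla_ex'\|$ with $\Lambda=\sum_ew_e\ell'_e\le1.1\,\mathrm{TV}(x')$. Then $x=x'/\Lambda$ and $\ell=\ell'/\Lambda$ satisfy (4), since $\langle g,x\rangle\ge\tau/1.21$.

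## Appendix B. The gap of the flow relaxation

We give a version of the classical example mentioned in Section 1.3. Take the periodic $N\times N$ grid with $N\ge3$ and unit weights. Put $n=N^2$ and $g_i=e_i-\mathbf 1/n$, so that $\|g(B)\|^2=|B|(1-|B|/n)$.

Suppose that $a$ rows and $b$ columns meet both $B$ and its complement. Then $w(\partial B)\ge2(a+b)$. If $a=N$ or $b=N$, this is at least $2N\ge4\|g(B)\|$. Otherwise the remaining rows and columns all lie on the same side of the cut. The other side then has at most $ab$ nodes, so $w(\partial B)\ge4\sqrt{ab}\ge4\|g(B)\|$. Hence $\sigma\le1/4$.

Let $\varphi$ be an optimal flow. Let $\psi$ be a unit eigenvector of the combinatorial Laplacian, with eigenvalue $\mu>0$. Testing the routing identity on $x_i=\psi_i\psi$ gives $1=\sum_e\langle\varphi_e,\psi\rangle\nabla_e\psi$. By Cauchy–Schwarz, $\sum_e\langle\varphi_e,\psi\rangle^2\ge1/\mu$.

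The eigenvalue at frequency $k\in\mathbb Z^2$ is at most $4\pi^2\|k\|^2/n$. Summing over an orthonormal eigenbasis, we obtain
$$2n\tau^2\ge\sum_{0<\|k\|<N/2}\frac n{4\pi^2\|k\|^2}=\frac{n\ln n}{4\pi}-O(n).$$
Therefore $\tau^2/\sigma^2\ge\frac2\pi\ln n-O(1)$.
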